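\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}\bibpunct{(}{)}{;}{a}{}{,}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newenvironment{definition}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Definition}]}{\end{trivlist}}
\newenvironment{remark}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Remark}]}{\end{trivlist}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Os}{O_{*}}

\begin{document}

\title{Exact baseline-free prediction under geometric-process models:\\
Attaining the information bound for next-cycle failure risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In a geometric process (GP), successive inter-failure times share a baseline distribution up to a scale that changes by an unknown ratio in every cycle. Inference for the next cycle usually relies on a parametric baseline or on large-sample approximations, because the unknown ratio destroys the exchangeability behind distribution-free prediction. For uncensored failure records, this paper constructs a randomized predictive distribution that is exactly calibrated in finite samples, for every ratio and every continuous baseline. Its $\gamma$-quantile is a replacement time whose failure probability, averaged over the record, equals $\gamma$. Suppose that the log lifetime has finite Fisher information $I$ and density-quantile function $\varphi$. Then, after $n$ failures, the conditional failure probability has mean squared error $\{\gamma(1-\gamma)+3\varphi(\gamma)^2/I+o(1)\}/n$. We prove that no rule with the same exactness has a smaller leading constant at any such baseline. The construction estimates the ratio separately for each binary digit of the cycle index, and then corrects the prediction level by a statistic whose mean is exactly zero. Confidence limits behave differently: a limit for next-cycle reliability that has exact coverage for all ratios and all continuous baselines is necessarily trivial.
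\end{abstract}

\section{Introduction}

A repaired system seldom returns to its original condition, so its inter-failure times drift from one cycle to the next. The geometric process (GP) of \citet{Lam1988} describes this drift by a baseline distribution and a single ratio, and it underlies many replacement models \citep{Lam2007}. Both ingredients are unknown in applications, and each replacement decision must be based on the failures recorded so far.

\citet{Wu2026} recently separated two difficulties in this setting: choosing the baseline family, and carrying estimation error through to the next-cycle decision. They developed generalized confidence intervals for exponential, gamma and Weibull baselines, together with a test for discriminating among these families. Their theory is asymptotic and presumes that the working family is correct. In their aircraft example, the three families fit almost equally well. It is therefore natural to ask whether the choice of a family can be avoided, and what this costs. We study the question for a basic risk-based decision, namely choosing a replacement time so that the probability of failing before it equals a prescribed value $\gamma$.

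When the ratio is known, the answer is classical. The rescaled lifetimes are exchangeable, so the rank of the next one is uniform \citep{Wilks1941,Hill1968}. This fact is the basis of nonparametric predictive age replacement \citep{CoolenSchrijner2007} and of conformal prediction \citep{Vovk2005,Vovk2019}. The resulting limits are exact, and they are as accurate as the empirical distribution function. With an unknown ratio, the logarithms of the lifetimes follow a linear trend, and the next cycle lies outside the observed range. An error in the estimated slope then affects different cycles by different amounts, and the residuals are no longer exchangeable.

Several lines of work bear on this problem. Non- and semiparametric estimation for the GP has been studied by \citet{Lam1992} and \citet{Bordes2013}. Prediction intervals in linear models with unknown errors have asymptotic guarantees \citep{Schmoyer1992,Zhou1996}. Conformal methods for nonexchangeable data bound the loss of coverage but do not remove it \citep{Barber2023}. Coverage at a fixed covariate is available under Gaussian errors, and is unattainable by informative methods when no model is assumed; see \citet{Tibshirani2026}. The closest work uses group invariance, which gives exact ranks under symmetries weaker than exchangeability \citep{Chernozhukov2018,DobribanYu2024}. \citet{DobribanLin2023} use it to cover the regression coefficients and a future response jointly. \citet{LeiBickel2021} eliminate nuisance coefficients exactly by means of linear statistics that are invariant in distribution under a cyclic group. Their test could be inverted for a future response, so exactness alone is within reach of existing ideas. To our knowledge, however, no exact method has been shown to predict at the root-$n$ rate under an unknown trend, or to have the best possible variance.

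This paper establishes three results. First, we construct a predictive distribution that is exact for every ratio and every continuous baseline, and we derive its root-$n$ expansion when the log lifetime has finite Fisher information. Second, we prove a lower bound for all exact rules, which the construction attains asymptotically at each such baseline. Hence no baseline-selection step can improve its first-order accuracy while retaining exactness. Third, we show that exactness cannot be extended from prediction to confidence statements. With the ratio and baseline both unknown, every exact confidence limit for next-cycle reliability is trivial. As in the likelihoods of \citet{Wu2026}, the observed inter-failure times are assumed to be uncensored.

Section~\ref{sec:model} sets out the model and the risk measures. Section~\ref{sec:digit} gives a simple exact rule, and Section~\ref{sec:eff} develops it into an efficient one. The lower bound and the impossibility result are in Section~\ref{sec:limits}, and Section~\ref{sec:conclusion} closes with a discussion. All proofs are collected in the Supplementary Material.

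\section{GP model and predictive risk metrics}\label{sec:model}

Let $X_1,X_2,\ldots$ be independent positive inter-failure times with distribution functions $F_i(x)=F(a^{i-1}x)$. The ratio $a>0$ and the continuous baseline $F$ are unknown, and $X_1,\ldots,X_n$ are observed. The next-cycle reliability is $R_{n+1}(\tau)=1-F_{n+1}(\tau)$. Procedures may use an auxiliary variable $\eta\sim\mathrm{Unif}(0,1)$ that is independent of the lifetimes.

\begin{definition}
A replacement rule $\hat\tau\in[0,\infty]$, computed from $(X_1,\ldots,X_n,\eta)$, is \emph{exact at level} $\gamma\in(0,1)$ if $\Pr(X_{n+1}\le\hat\tau)=\gamma$ for every $a>0$ and every continuous $F$. A nondecreasing function $\hat F:(0,\infty)\to[0,1]$, computed from the same variables, is an \emph{exact predictive distribution} if $\hat F(X_{n+1})\sim\mathrm{Unif}(0,1)$ for every such $a$ and $F$.
\end{definition}

An exact predictive distribution gives a nested family of exact rules,
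\begin{equation}\label{eq:tau}
\hat\tau_\gamma=\sup\{\tau>0:\hat F(\tau)\le\gamma\},\qquad \sup\emptyset=0 .
\end{equation}
Indeed, the events $\{X_{n+1}\le\hat\tau_\gamma\}$ and $\{\hat F(X_{n+1})\le\gamma\}$ can differ only when $X_{n+1}=\hat\tau_\gamma$, which has probability zero.

Exactness is a statement about an average over failure records. The risk that the operator actually faces, given the record, is $F_{n+1}(\hat\tau)$, and exactness says that this random variable has mean $\gamma$. We therefore compare exact rules by $\E\{F_{n+1}(\hat\tau)-\gamma\}^2$.

It is convenient to take logarithms and count cycles backward. Put $W_j=\log X_{n+1-j}$ and $\beta=\log a$. Then
\begin{equation}\label{eq:model}
W_j=\varepsilon_j+\beta j,\qquad j=0,1,\ldots,n,
\end{equation}
where the $\varepsilon_j$ are independent and identically distributed (i.i.d.) with distribution function $G(y)=F_{n+1}(e^y)$. The future observation is $W_0$. We write $U_j=G(\varepsilon_j)$ and $\bar j=(n+1)/2$.

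We call $F$ \emph{regular} if $G$ has an absolutely continuous density $g$ with $I=\int g'^2/g<\infty$. In that case, let $\varphi(u)=g\{G^{-1}(u)\}$, with $\varphi(0)=\varphi(1)=0$, and define
\begin{equation}\label{eq:sigma}
\sigma^2(\gamma)=\gamma(1-\gamma)+\frac{3\varphi(\gamma)^2}{I}.
\end{equation}
Changing $n$ or $a$ only translates $G$, so these quantities depend on $F$ alone. All exponential, gamma, Weibull and lognormal baselines are regular. For a Weibull baseline of any shape, $\sigma^2(\gamma)=\gamma(1-\gamma)+3(1-\gamma)^2\log^2(1-\gamma)$.

\section{Exact prediction for an arbitrary continuous baseline}\label{sec:digit}

If $a$ were known, the lifetime observed $x$ cycles before the next one could be carried forward as $a^{-x}X_{n+1-x}$. Substituting a single estimate of $a$ makes the error grow with $x$. Our remedy is to write $x$ in binary and to use a different estimate for each digit.

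Fix $d\ge1$ and $m=2^d$, and suppose that $n\ge m+2d-1$. For each $l=1,\ldots,d$, choose in advance a nonempty set of pairs $(j,j')$ from $\{m,\ldots,n\}$, with no index used twice within or across the sets. Let $\hat\beta_l$ be the median of the slopes $(W_{j'}-W_j)/(j'-j)$ over the $l$-th set, as in \citet{Theil1950}. The median of an even number of values is taken to be the average of the two middle ones. For $x=\sum_{l=1}^d2^{l-1}x_l$ with $x_l\in\{0,1\}$, define the transported lifetimes
\begin{equation}\label{eq:transport}
X_x^*=X_{n+1-x}\exp\Bigl(-\sum_{l=1}^d2^{l-1}x_l\hat\beta_l\Bigr),\qquad x=1,\ldots,m-1 .
\end{equation}
The following result is proved in Section~\ref{proof:digit} of the Supplementary Material.

\begin{theorem}\label{thm:digit}
Let $n\ge2^d+2d-1$. For every $a>0$ and every continuous $F$, the number of transported lifetimes not exceeding $X_{n+1}$ is uniform on $\{0,\ldots,m-1\}$. Consequently, for $1\le r\le m-1$, the $r$-th smallest transported lifetime is an exact rule at level $r/m$, and $[\#\{x:X_x^*\le\tau\}+\eta]/m$ is an exact predictive distribution.
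\end{theorem}

The reason is a symmetry of the binary cube. Flipping the $l$-th digit of every index and reversing the sign of $\hat\beta_l-\beta$ leaves the joint distribution unchanged. These operations can move the future cycle to any of the $m$ positions. The step from such a symmetry to a uniform rank is the standard one used by \citet{LeiBickel2021} and \citet{DobribanYu2024}. The advantage of the cube is that $m$ positions require only $\log_2m$ slope estimates.

For $n=3$ and $d=1$, Theorem~\ref{thm:digit} states that $\Pr(X_4\le X_2X_3/X_1)=1/2$. A record of $27$ failures, the length analyzed by \citet{Wu2026}, allows $d=4$ and gives nonrandomized exact rules at the levels $1/16,\ldots,15/16$.

\section{Extension to an efficient predictive distribution}\label{sec:eff}

The rule of Section~\ref{sec:digit} uses each observation either for the ratio or for the baseline. Efficiency requires almost every observation to serve both purposes. We achieve this by applying the digit construction only to a short recent block and using the rest of the record to adjust the \emph{level}. The failure probability is linear in the level, so an adjustment that has mean zero and is independent of the rank preserves exactness.

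\subsection{Blocks and pilot estimates}

Choose integers $d\ge1$ and $J\ge2$, and put $m=2^d$, $K=\lfloor(n+1)/m\rfloor$ and $K'=\lfloor K/2\rfloor$. Assume that $K\ge2d+8$, which can be arranged for every $n\ge19$. For $k=0,\ldots,K-1$, block $k$ consists of the indices $km+x$ with $0\le x<m$, and its center is $t_k=km+(m-1)/2$. Define
\begin{equation}\label{eq:slopes}
\hat\beta_l=\mathop{\mathrm{median}}_{0\le x<m}\ \frac{W_{(l+K')m+x}-W_{lm+x}}{K'm},\qquad l=1,\ldots,d+2 .
\end{equation}
Block $k_*=d+3$ is the pilot block. The pilot block and the $2d+4$ blocks used in Equation~\eqref{eq:slopes} are called \emph{reserved}. Let $\cK$ be the set of the remaining blocks other than block $0$, so that $|\cK|=K-2d-6\ge2$.

For $k\in\cK\cup\{0,k_*\}$, form the scores and their empirical distribution function,
\begin{equation}\label{eq:scores}
V_{k,x}=W_{km+x}-\sum_{l=1}^d2^{l-1}\bigl(x_l-\tfrac12\bigr)\hat\beta_l,\qquad
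\hat H_k(z)=\frac1m\sum_{x=0}^{m-1}\one\{V_{k,x}\le z\}.
\end{equation}
In block $0$, the unobserved $W_0$ is replaced by a trial value $y$.

Following the practice of adaptive estimation \citep{vanEeden1970,Bickel1982}, we use the pilot block to learn the shape of the baseline. Let $u_i=i/J$. For $i=1,\ldots,J-1$, set
\[
\hat c_i=\inf\{z:\hat H_{k_*}(z)\ge u_i\},\qquad
\hat\varphi_i=m^{1/3}\{\hat H_{k_*}(\hat c_i+m^{-1/3})-\hat H_{k_*}(\hat c_i)\}.
\]
With $\hat\varphi_0=\hat\varphi_J=0$, define
\begin{equation}\label{eq:omega}
\hat I=J\sum_{i=1}^J(\hat\varphi_i-\hat\varphi_{i-1})^2,\qquad
\hat\omega_i=J(2\hat\varphi_i-\hat\varphi_{i-1}-\hat\varphi_{i+1})/\hat I,
\end{equation}
where $\hat\omega_i=0$ if $\hat I=0$.

\subsection{A mean-zero correction of the level}

For $k,k'\in\cK\cup\{0\}$ and $1\le i<J$, put
\begin{align}
z_i(k,k')&=\hat c_i+\hat\beta_{d+1}\Bigl(\frac{t_k+t_{k'}}2-t_{k_*}\Bigr)+\hat\beta_{d+2}\,\frac{t_k-t_{k'}}2,\notag\\
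D_i(k,k')&=\mathrm{clip}\bigl[\hat H_k\{z_i(k,k')\}-\hat H_{k'}\{z_i(k',k)\}\bigr],\label{eq:D}
\end{align}
where $\mathrm{clip}$ denotes projection onto $[-m^{-1/3},m^{-1/3}]$. One slope estimate carries the pilot quantile to the midpoint of the two blocks, and an independent one carries it from there to each block. This makes $D_i(k,k')$ symmetric about zero, and clipping preserves the symmetry.

Let $\bar t$ be the average of $t_k$ over $\cK$, fix $k_0\in\cK$, and define
\begin{equation}\label{eq:Delta}
w_k=\frac{(\bar t-t_0)(t_k-\bar t)}{\sum_{k'\in\cK}(t_{k'}-\bar t)^2},\qquad
\Delta_i=\frac1{|\cK|}\sum_{k\in\cK}D_i(0,k)+\hat\varphi_i\sum_{k\in\cK}\sum_{r=1}^{J-1}w_k\hat\omega_rD_r(k,k_0).
\end{equation}
The first term estimates the sampling error of block $0$. The second replaces the error of the crude slope $\hat\beta_{d+2}$ by that of an efficient slope estimate. Set
\[
\Lambda=m^{-1/3}\Bigl(1+\max_i\hat\varphi_i\sum_{k\in\cK}|w_k|\sum_{r=1}^{J-1}|\hat\omega_r|\Bigr),\qquad
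\lambda=\min\{1,(3J\Lambda)^{-1}\},
\]
so that $|\lambda\Delta_i|\le1/(3J)$ for every data set. Let $L_y$ be the piecewise linear function with $L_y(0)=0$, $L_y(1)=1$ and $L_y(u_i)=u_i+\lambda\Delta_i$ for $1\le i<J$. It is a strictly increasing bijection of $[0,1]$, and it depends on $y$ only through $\hat H_0$. The proposed predictive distribution is
\begin{equation}\label{eq:Fhat}
\hat F(e^y)=L_y^{-1}\{p(y)\},\qquad
p(y)=\frac{\#\{x\ge1:V_{0,x}\le V_{0,0}\}+\eta}{m}.
\end{equation}
Its finite-sample property is stated next and proved in Section~\ref{proof:exact}.

\begin{theorem}\label{thm:exact}
Let $d\ge1$, $J\ge2$ and $K\ge2d+8$. Then $\hat F$ in Equation~\eqref{eq:Fhat} is an exact predictive distribution. In particular,
\[
\Pr(X_{n+1}\le\hat\tau_\gamma)=\gamma
\]
for every $\gamma\in(0,1)$, every $a>0$ and every continuous $F$. If $\min(\gamma,1-\gamma)\ge1/m+1/(3J)$, then $0<\hat\tau_\gamma<\infty$.
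\end{theorem}

\subsection{Accuracy of the predictive distribution}

For the large-sample analysis, take
\begin{equation}\label{eq:tuning}
m=\text{the largest power of two not exceeding }n/(\log n)^2,\qquad J=\lceil(\log n)^4\rceil .
\end{equation}
The conditions of Theorem~\ref{thm:exact} then hold for all large $n$, and the reserved blocks form a vanishing fraction of the record. For a regular baseline, define
\begin{equation}\label{eq:Zn}
Z_n(u)=\frac1n\sum_{j=1}^n\bigl(\one\{U_j\le u\}-u\bigr)-\frac{6\varphi(u)}{In^2}\sum_{j=1}^n(j-\bar j)\varphi'(U_j),\qquad 0\le u\le1 .
\end{equation}
Section~\ref{proof:eff} contains the proof of the following theorem.

\begin{theorem}\label{thm:eff}
Let $\hat F$ be defined by Equations~\eqref{eq:Fhat} and \eqref{eq:tuning}, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] $\E\sup_\tau|\hat F(\tau)-F_{n+1}(\tau)|\to0$, uniformly over all $a>0$ and all continuous $F$.
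\item[(ii)] If $F$ is regular, then
\[
n\,\E\sup_\tau\bigl|\hat F(\tau)-F_{n+1}(\tau)-Z_n\{F_{n+1}(\tau)\}\bigr|^2\to0 .
\]
Moreover, $\sqrt n\,Z_n$ converges weakly in the supremum norm to $B+(3/I)^{1/2}\varphi N$, where $B$ is a Brownian bridge and $N$ is an independent standard normal variable.
\item[(iii)] If $F$ is regular, then for every $\gamma\in(0,1)$,
\[
\sqrt n\{F_{n+1}(\hat\tau_\gamma)-\gamma\}\xrightarrow{d}N\bigl(0,\sigma^2(\gamma)\bigr),\qquad
n\,\E\{F_{n+1}(\hat\tau_\gamma)-\gamma\}^2\to\sigma^2(\gamma).
\]
\end{enumerate}
\end{theorem}

Both terms of $\sigma^2(\gamma)$ have a direct meaning. The first is the variance of the empirical distribution function of all $n$ lifetimes when $a$ is known. The second arises from extrapolating over $n/2$ cycles with a slope of variance $12/(n^3I)$. This is the variance that \citet{Wu2026} obtain for maximum likelihood in each of their three correctly specified families, expressed on the scale of $\log a$. Thus $\hat F$ has the expansion familiar from residual empirical processes with an efficiently estimated slope \citep{Koul2002}, while remaining exact in finite samples.

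\subsection{Costs and finite-horizon quantities}

Let $C_f\ge C_p>0$ be the costs of corrective and preventive replacement. At replacement age $\tau$, the realized one-cycle cost rate is $c_\tau(X_{n+1})$, where $c_\tau(x)=C_f/x$ for $x<\tau$ and $c_\tau(x)=C_p/\tau$ otherwise. This function is nonincreasing in $x$. Hence, with probability at least $1-\gamma$, the bound $c_\tau(X_{n+1})\le c_\tau(\hat\tau_\gamma)$ holds for all $\tau$ and all such costs at once. In particular, it covers a replacement age optimized on the same record.

For a horizon of $q$ cycles, let $S_r=X_{n+1-rq}+\cdots+X_{n+q-rq}$ for $r=0,\ldots,\lfloor n/q\rfloor$. These sums are independent, and $S_r$ is distributed as $a^{rq}S_0$. Their logarithms therefore satisfy Equation~\eqref{eq:model} with slope $q\beta$. With $\lfloor n/q\rfloor$ in place of $n$, Theorems~\ref{thm:digit} and \ref{thm:exact} give exact predictive distributions for the total operating time $S_0$ up to the $q$-th future failure.

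\section{Limits of baseline-free inference for GP models}\label{sec:limits}

\subsection{A lower bound for exact replacement rules}

One might try to improve on Theorem~\ref{thm:eff} by fitting a Weibull model whenever a discrimination test supports it, and using a distribution-free rule otherwise. The next theorem shows that such a scheme cannot be both exact and more accurate to first order, even when the baseline really is Weibull. It rests on a Cram\'er--Rao argument, given in Section~\ref{proof:lower}.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, let $\hat\tau$ be any rule that is exact at level $\gamma$, and put $\Gamma=F_{n+1}(\hat\tau)$ and $h(u)=\min(u,\gamma)-u\gamma$. For every $a>0$ and every regular $F$,
\begin{equation}\label{eq:CR}
n\,\E(\Gamma-\gamma)^2\ \ge\ \frac{\{\E h(\Gamma)\}^2}{\gamma(1-\gamma)}+\frac{3(n+1)}{n-1}\,\frac{\{\E\varphi(\Gamma)\}^2}{I}.
\end{equation}
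Consequently, every sequence of exact rules satisfies $\liminf_{n\to\infty}n\,\E(\Gamma-\gamma)^2\ge\sigma^2(\gamma)$ at every regular baseline.
\end{theorem}

The bound holds at each regular baseline separately, with no exceptional set. By Theorem~\ref{thm:eff}, one predictive distribution attains it for all levels and all regular baselines.

\subsection{Nonexistence of exact confidence limits for reliability}

A confidence limit for $R_{n+1}(\tau)$ concerns a parameter rather than a future observation. When $a$ is known, the number of rescaled lifetimes exceeding $\tau$ is binomial, and randomized binomial limits are exact and consistent. An unknown ratio changes this completely, as is proved in Section~\ref{proof:imp}.

\begin{theorem}\label{thm:imp}
Fix $n\ge1$, $\tau>0$ and $\alpha\in(0,1)$, and consider all GP models whose baseline has a density.
\begin{enumerate}
\item[(i)] Let $r\in(0,1)$. If a possibly randomized test rejects with probability exactly $\alpha$ under every model with $R_{n+1}(\tau)=r$, then it rejects with probability $\alpha$ under every model.
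\item[(ii)] If a possibly randomized limit $\hat R\in[0,1]$ satisfies $\Pr\{\hat R\le R_{n+1}(\tau)\}=1-\alpha$ whenever $0<R_{n+1}(\tau)<1$, then $\Pr(\hat R=0)=1-\alpha$ and $\Pr(\hat R=1)=\alpha$ under every model.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:imp} is a nonexistence result for similar tests, in the tradition of \citet{Linnik1968}. It does not exclude conservative or asymptotic limits. Indeed, $R_{n+1}(\tau)$ can be estimated uniformly consistently by Theorem~\ref{thm:eff}(i). The theorem shows that exact and informative confidence statements about reliability require some restriction on the model, whereas exact and efficient control of the failure probability does not.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For an uncensored GP record with a continuous baseline, the probability of failing before the next replacement can be controlled exactly without selecting a baseline family or knowing the ratio. At regular baselines, the proposed rule also has the smallest first-order mean squared error in its conditional risk among all exact rules. Informative confidence limits for next-cycle reliability cannot have the same exactness.

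The efficiency statement is asymptotic. The tuning in Equation~\eqref{eq:tuning} was chosen to simplify the proof, and its performance on short records has not been studied. Our results do not cover records censored by earlier preventive replacements, nor confidence limits for the cost-optimal replacement age. Whether exactness and efficiency can be combined for general regression designs is also left open.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHsection}{supp.\arabic{section}}
\renewcommand{\theHequation}{supp.\arabic{equation}}

\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\noindent
Throughout, $x\oplus b$ denotes digitwise addition modulo two, and
\[
e_l=\hat\beta_l-\beta,\qquad \nu(x)=\sum_{l=1}^d2^{l-1}\bigl(x_l-\tfrac12\bigr)e_l .
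\]
Note that $\sum_{x=0}^{m-1}\nu(x)=0$.

We also record some facts about regular baselines. By the Cauchy--Schwarz inequality, $g'$ is integrable, and hence $g(\pm\infty)=0$. Put $s=(g'/g)\circ G^{-1}$. Since $g'=0$ almost everywhere on $\{g=0\}$, we have $g(y)=\int_0^{G(y)}s(u)\,du$. It follows that $g=\varphi\circ G$, $\varphi'=s$, $\int_0^1s=0$ and $\int_0^1s^2=I>0$. Therefore
\begin{equation}\label{eq:holder}
|\varphi(u)-\varphi(v)|\le(I|u-v|)^{1/2},\qquad g\le I^{1/2},\qquad
|G(y+t)-G(y)-tg(y)|\le I^{3/4}|t|^{3/2}.
\end{equation}

\section{Proof of Theorem \ref{thm:digit}}\label{proof:digit}

Each $e_l$ is the median of the independent symmetric variables $(\varepsilon_{j'}-\varepsilon_j)/(j'-j)$. The median is an odd function, so $e_l$ is symmetric about zero. Because no index is used twice, $e_1,\ldots,e_d,\varepsilon_0,\ldots,\varepsilon_{m-1}$ are independent.

Put $X_0^*=X_{n+1}$. Equations~\eqref{eq:model} and \eqref{eq:transport} give $\log X_x^*=\varepsilon_x-\nu(x)+\nu(0)$. The $X_x^*$ are therefore ordered in the same way as the variables $Y_x=\varepsilon_x-\nu(x)$. Given $e_1,\ldots,e_d$, the $Y_x$ are independent and continuously distributed, so they are almost surely distinct.

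Fix $b\in\{0,\ldots,m-1\}$ and consider the transformation
\begin{equation}\label{eq:flip}
\varepsilon_x\mapsto\varepsilon_{x\oplus b},\qquad e_l\mapsto(-1)^{b_l}e_l\quad(l\le d).
\end{equation}
It preserves the joint distribution. Since $(-1)^{b_l}(x_l-\frac12)=(x\oplus b)_l-\frac12$, it sends $\nu(x)$ to $\nu(x\oplus b)$ and $Y_x$ to $Y_{x\oplus b}$. Let $N_b=\#\{x\ne b:Y_x\le Y_b\}$. The transformation sends $N_0$ to $N_b$, so all the $N_b$ have the same distribution. Almost surely they form a permutation of $0,\ldots,m-1$. Hence
\[
\Pr(N_0=r)=\frac1m\,\E\sum_{b=0}^{m-1}\one\{N_b=r\}=\frac1m,\qquad r=0,\ldots,m-1 .
\]
Up to a null event, $X_{n+1}$ is at most the $r$-th smallest transported lifetime precisely when $N_0<r$. Finally, $(N_0+\eta)/m\sim\mathrm{Unif}(0,1)$.

\section{Proof of Theorem \ref{thm:exact}}\label{proof:exact}

\emph{Monotonicity.} The function $p(y)$ is nondecreasing. For each $z$, $\hat H_0(z)$ is nonincreasing in $y$, while the thresholds $z_i(k,k')$ and the factor $\lambda$ do not involve $y$. In Equation~\eqref{eq:Delta}, block $0$ enters only through the terms $D_i(0,k)$, whose coefficients are positive. Thus $L_y(u)$ is nonincreasing in $y$ for every $u$, and $L_y^{-1}\{p(y)\}$ is nondecreasing in $y$.

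\emph{Reduction to the errors.} Now take $y=W_0$, and write $L=L_{W_0}$. Equation~\eqref{eq:scores} gives $V_{k,x}=\varepsilon_{km+x}-\nu(x)+\beta t_k$. Define
\[
H_k(z)=\hat H_k(z+\beta t_k)=\frac1m\sum_x\one\{\varepsilon_{km+x}\le z+\nu(x)\},\qquad c_i=\hat c_i-\beta t_{k_*}.
\]
The quantities $c_i$, $\hat\varphi_i$, $\hat\omega_i$ and $\lambda$ are functions of $H_{k_*}$. With $c=c_i+e_{d+1}\{(t_k+t_{k'})/2-t_{k_*}\}$, Equation~\eqref{eq:D} becomes
\begin{equation}\label{eq:Derr}
D_i(k,k')=\mathrm{clip}\Bigl[H_k\Bigl(c+e_{d+2}\frac{t_k-t_{k'}}2\Bigr)-H_{k'}\Bigl(c-e_{d+2}\frac{t_k-t_{k'}}2\Bigr)\Bigr].
\end{equation}
Hence $L$ is a function of $e_{d+1}$, $e_{d+2}$ and the $H_k$ with $k\in\cK\cup\{0,k_*\}$. As in Section~\ref{proof:digit}, the variables $e_1,\ldots,e_{d+2}$ are independent and symmetric, and they are independent of the errors in these blocks.

\emph{The rank is independent of $L$.} Apply the transformation~\eqref{eq:flip}, permuting the errors in every block of $\cK\cup\{0,k_*\}$ by the same $b$ and leaving $e_{d+1}$ and $e_{d+2}$ unchanged. This preserves the joint distribution. It only permutes the scores within each block, so every $H_k$ is unchanged, and so is $L$. For any bounded measurable $\Phi$, it follows that
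\[
\E[\one\{N_0=r\}\Phi(L)]=\frac1m\sum_b\E[\one\{N_b=r\}\Phi(L)]=\frac1m\E\Phi(L).
\]
Thus $p(W_0)=(N_0+\eta)/m$ is uniform and independent of $L$. Consequently,
\begin{equation}\label{eq:EL}
\Pr\{\hat F(X_{n+1})\le u\}=\Pr\{p(W_0)\le L(u)\}=\E L(u).
\end{equation}

\emph{The correction has mean zero.} Condition on $e_1,\ldots,e_{d+1}$ and on the errors in the pilot block. Then $c_i$, $\hat\varphi_i$, $\hat\omega_i$ and $\lambda$ are fixed. The functions $H_k$ with $k\in\cK\cup\{0\}$ are conditionally i.i.d.\ and independent of the symmetric variable $e_{d+2}$. For $k\ne k'$, interchange $H_k$ with $H_{k'}$ and replace $e_{d+2}$ by $-e_{d+2}$. This preserves the conditional distribution and reverses the sign of Equation~\eqref{eq:Derr}. Also $D_i(k,k)=0$. Each $D_i(k,k')$ therefore has conditional mean zero, and so does the bounded variable $\lambda\Delta_i$. We obtain $\E L(u_i)=u_i$, and linear interpolation gives $\E L(u)=u$ for all $u$. Exactness now follows from Equation~\eqref{eq:EL}.

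\emph{Finiteness.} We always have $|L_y(\gamma)-\gamma|\le1/(3J)$. Under the stated condition on $\gamma$, this gives $p(y)<1/m\le L_y(\gamma)$ for all sufficiently small $y$, and $p(y)>1-1/m\ge L_y(\gamma)$ for all sufficiently large $y$. Hence $0<\hat\tau_\gamma<\infty$.

\section{Proof of Theorem \ref{thm:eff}}\label{proof:eff}

Let $n$ be large, and put $\ell=\log n$, $\delta=(\ell/m)^{1/2}$ and $\Pi(y)=\hat F(e^y)$. By Equation~\eqref{eq:tuning}, $n/(2\ell^2)<m\le n/\ell^2$, the number $K$ is of order $\ell^2$, and $d=O(\ell)=o(K)$.

We write $Q=\Os(b_n)$ if $\Pr(\sup|Q|>Cb_n)\le Cn^{-2}$ for some constant $C$. The supremum is over all block indices, grid indices and real arguments on which $Q$ depends, including the trial value $y$. Constants are absolute in Steps 1 and 2. Afterwards they may depend on $F$, but never on $a$.

We use two standard inequalities. The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality states that the empirical distribution function of $m$ i.i.d.\ variables has supremum error above $t$ with probability at most $2e^{-2mt^2}$ \citep{Massart1990}. Bernstein's inequality applies to $m$ independent variables that are bounded by $1$ in absolute value and have second moments at most $v$. It implies that their average differs from its mean by more than $C\{(vt/m)^{1/2}+t/m\}$ with probability at most $2e^{-t}$.

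\medskip\noindent\textbf{Step 1. Block empirical processes.}
Let $A_k(u)=m^{-1}\sum_x\one\{U_{km+x}\le u\}-u$. Almost surely, $\one\{\varepsilon_j\le z\}=\one\{U_j\le G(z)\}$ for all $j$ and $z$. We have
\begin{equation}\label{eq:osc}
A_k(u)=\Os(\delta),\qquad
\sup_{|u-v|\le2/J}|A_k(u)-A_k(v)|=\Os\{(n\ell)^{-1/2}\}.
\end{equation}
The first bound is the DKW inequality. For the second, apply Bernstein's inequality with $t=6\ell$ to all increments of length at most $4/J$ whose endpoints are multiples of $1/m$. This gives the order $\{\ell/(Jm)\}^{1/2}\le\{2/(n\ell)\}^{1/2}$. Since $u+A_k(u)$ is monotone, passing to arbitrary endpoints adds at most $2/m$.

Put $\rho=m\max_{l\le d}|e_l|$, so that $|\nu(x)|\le\rho/2$. For $x\ge1$, the inequality $V_{0,x}\le V_{0,0}$ means $\varepsilon_x\le y+\nu(x)-\nu(0)$. Hence
\begin{equation}\label{eq:sandwich}
G(y-\rho)+A_0\{G(y-\rho)\}-\frac1m\ \le\ p(y)\ \le\ G(y+\rho)+A_0\{G(y+\rho)\}+\frac1m .
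\end{equation}
By construction, we also have $|\Pi(y)-p(y)|\le1/(3J)$.

\medskip\noindent\textbf{Step 2. Proof of part (i).}
Let $\Psi$ be the distribution function of $\varepsilon_1-\varepsilon_2$, which is continuous and symmetric. The variable $M_l=K'me_l$ is the median of $m$ independent draws from $\Psi$. Their empirical distribution function equals $1/2$ at $M_l$, so the DKW inequality yields
\begin{equation}\label{eq:median}
\Psi(|M_l|)-\tfrac12=\Os(\delta).
\end{equation}
For every $y$ and every $t\ge0$,
\[
\{G(y+t)-G(y)\}^2\le\Pr(|\varepsilon_1-\varepsilon_2|\le t)=2\Psi(t)-1 .
\]
Since $\rho\le\max_l|M_l|$, we get $G(y\pm\rho)-G(y)=\Os(\delta^{1/2})$. Equations~\eqref{eq:osc} and \eqref{eq:sandwich} then give
\[
\E\sup_y|\Pi(y)-G(y)|\le\frac1{3J}+C\delta^{1/2}+Cn^{-2},
\]
which proves part (i). From now on, $F$ is regular.

\medskip\noindent\textbf{Step 3. Pilot estimates.}
The density of $\Psi$ is continuous and equals $\int g^2>0$ at zero. Equation~\eqref{eq:median} thus gives $M_l=\Os(\delta)$. As $K'm\sim n/2$,
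\begin{equation}\label{eq:e}
ne_l=\Os(\delta),\qquad \rho=\Os(m\delta/n)=\Os\{(n\ell)^{-1/2}\}.
\end{equation}
Since $g$ is bounded, Equations~\eqref{eq:osc} and \eqref{eq:sandwich} imply
\begin{equation}\label{eq:p}
p(y)=G(y)+A_0\{G(y)\}+\Os\{(n\ell)^{-1/2}\}.
\end{equation}
The same sandwich argument gives $H_{k_*}(z)-G(z)=\Os(\delta)$. The pilot scores have no ties, so $|H_{k_*}(c_i)-u_i|\le1/m$. Writing $\varphi_i=\varphi(u_i)$ and using Equation~\eqref{eq:holder}, we find
\begin{equation}\label{eq:pilot}
G(c_i)-u_i=\Os(\delta),\qquad g(c_i)-\varphi_i=\Os(\delta^{1/2}),
\end{equation}
and therefore
\[
\hat\varphi_i-\varphi_i=\Os(m^{1/3}\delta+m^{-1/6}+\delta^{1/2})=\Os(\ell^{1/2}m^{-1/6}).
\]

Define $I_J$ and $\omega_i$ by Equation~\eqref{eq:omega}, with $\varphi_i$ in place of $\hat\varphi_i$. Let $s_J$ equal $J(\varphi_i-\varphi_{i-1})$ on $(u_{i-1},u_i]$. This is the average of $s$ on that cell, so $s_J\to s$ in $L^2(0,1)$ and $I_J=\int s_J^2\to I$. It follows that $|\omega_i|\le CJ$, that $\hat I-I_J=\Os(J^2\ell^{1/2}m^{-1/6})$, and that $\hat\omega_i-\omega_i=\Os(J^3\ell^{1/2}m^{-1/6})$. In particular,
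\begin{equation}\label{eq:weights}
|\hat\varphi_i-\varphi_i|+|\hat\omega_i-\omega_i|=\Os(n^{-1/7}).
\end{equation}
Summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{r=1}^{J-1}\omega_r\varphi_r=1,\qquad
\xi_k:=\sum_{r=1}^{J-1}\omega_rA_k(u_r)=\frac1{mI_J}\sum_xs_J(U_{km+x}).
\end{equation}

The set $\cK$ omits only $o(K)$ blocks, and $Km\sim n$. Hence
\begin{equation}\label{eq:design}
t_0=o(n),\qquad \bar t\sim n/2,\qquad m\sum_{k\in\cK}(t_k-\bar t)^2\sim n^3/12,\qquad \sum_{k\in\cK}|w_k|\le C .
\end{equation}
Thus $\Lambda=\Os(J^2m^{-1/3})$, and $\lambda=1$ with probability $1-O(n^{-2})$.

\medskip\noindent\textbf{Step 4. Linearization of the contrasts.}
Put $z=z_i(k,k')-\beta t_k$. This variable and $\nu$ are determined by the reserved blocks, and $z+\nu(x)-c_i=\Os(\delta)$ by Equation~\eqref{eq:e}. Conditional on the reserved blocks,
\[
H_k(z)-u_i-A_k(u_i)=\frac1m\sum_x\bigl[\one\{U_{km+x}\le G(z+\nu(x))\}-\one\{U_{km+x}\le u_i\}\bigr]
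\]
is an average of independent terms. Their second moments are $|G(z+\nu(x))-u_i|=\Os(\delta)$. By Bernstein's inequality and a union bound over $(i,k,k')$, the average differs from its conditional mean by $\Os(\delta^{3/2})$. By Equations~\eqref{eq:holder} and \eqref{eq:pilot}, and because $\sum_x\nu(x)=0$, that mean is
\[
\frac1m\sum_xG(z+\nu(x))-u_i=G(c_i)-u_i+\varphi_i(z-c_i)+\Os(\delta^{3/2}).
\]
Therefore
\[
H_k(z)=G(c_i)+A_k(u_i)+\varphi_i(z-c_i)+\Os(\delta^{3/2}).
\]
Replacing $W_0$ by any trial value changes $H_0$ by at most $1/m$, so this expansion is uniform in $y$. Subtract the corresponding expansion for block $k'$. The difference is $\Os(\delta)$, and $\delta=o(m^{-1/3})$, so the clipping is inactive with probability $1-O(n^{-2})$. We obtain
\begin{equation}\label{eq:Dlin}
D_i(k,k')=A_k(u_i)-A_{k'}(u_i)+\varphi_ie_{d+2}(t_k-t_{k'})+\Os(\delta^{3/2}).
\end{equation}

Let $\bar A=|\cK|^{-1}\sum_{k\in\cK}A_k$ and $\zeta=\sum_{k\in\cK}w_k\xi_k$. By Equation~\eqref{eq:Dlin}, the first term of $\Delta_i$ is
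\[
A_0(u_i)-\bar A(u_i)-\varphi_ie_{d+2}(\bar t-t_0)+\Os(\delta^{3/2}).
\]
Note that $\sum_kw_k=0$ and $\sum_kw_kt_k=\bar t-t_0$. By Equations~\eqref{eq:weights}--\eqref{eq:Dlin}, the second term is
\[
\varphi_i\zeta+\varphi_ie_{d+2}(\bar t-t_0)+\Os(J^2\delta^{3/2}+J^2n^{-1/7}\delta).
\]
The terms in $e_{d+2}$ cancel, leaving
\begin{equation}\label{eq:Deltalin}
\Delta_i=A_0(u_i)-\bar A(u_i)+\varphi_i\zeta+\Os(n^{-3/5}).
\end{equation}
With $\Delta_0=\Delta_J=0$, this also holds for $i=0$ and $i=J$.

\medskip\noindent\textbf{Step 5. Inversion of the level correction.}
The statements in this step hold for all $y$ on an event of probability $1-O(n^{-2})$. By Equations~\eqref{eq:osc} and \eqref{eq:p}, $|\Pi(y)-G(y)|\le1/(3J)+C\delta\le1/J$. Since $\lambda=1$, the difference
\[
p(y)-\Pi(y)=L_y\{\Pi(y)\}-\Pi(y)
\]
is a convex combination of two values $\Delta_i$ for which $|u_i-G(y)|\le2/J$. In Equation~\eqref{eq:Deltalin} we may replace $u_i$ by $G(y)$, with an error controlled by Equations~\eqref{eq:holder} and \eqref{eq:osc}. Subtracting the result from Equation~\eqref{eq:p} cancels $A_0$ and yields
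\begin{equation}\label{eq:main}
\sup_y\bigl|\Pi(y)-G(y)-\bar A\{G(y)\}+\varphi\{G(y)\}\zeta\bigr|\le C\{(n\ell)^{-1/2}+J^{-1/2}|\zeta|\}.
\end{equation}

\medskip\noindent\textbf{Step 6. Proof of part (ii).}
Write Equation~\eqref{eq:Zn} as $Z_n=A^{(n)}-\varphi\zeta_n$. Here $A^{(n)}$ is the centered empirical distribution function of $U_1,\ldots,U_n$, and
\[
\zeta_n=\frac1I\sum_{j=1}^nv_js(U_j),\qquad v_j=\frac{6(j-\bar j)}{n^2},\qquad n\,\E\zeta_n^2=\frac{3(1-n^{-2})}{I}.
\]
By Equation~\eqref{eq:parts}, $\zeta=I_J^{-1}\sum_j\tilde v_js_J(U_j)$, where $\tilde v_j=w_k/m$ if $j$ lies in a block $k\in\cK$, and $\tilde v_j=0$ otherwise. The blocks in $\cK$ contain $n-o(n)$ indices. On these indices, Equation~\eqref{eq:design} gives $\tilde v_j-v_j=o(1/n)$ uniformly. Since $|v_j|\le3/n$, we have $\sum_j(\tilde v_j-v_j)^2=o(1/n)$. The functions $s_J/I_J$ have mean zero and converge to $s/I$ in $L^2$, so $\E(\zeta-\zeta_n)^2=o(1/n)$.

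Similarly, $A^{(n)}=(1-\theta)\bar A+\theta A'$, where $A'$ is the centered empirical distribution function of the $\theta n=o(n)$ omitted observations. The DKW inequality gives
\[
\E\sup_u|A^{(n)}(u)-\bar A(u)|^2\le C\theta^2\Bigl\{\frac1{\theta n}+\frac1{(1-\theta)n}\Bigr\}=o(1/n).
\]

The right side of Equation~\eqref{eq:main} has second moment $o(1/n)$. Its left side is always at most $CJ$, because $|\zeta|\le CJ$. The exceptional event therefore contributes $O(J^2n^{-2})$ to its second moment. Combining these bounds, we see that
\[
Q_n=\sup_y|\Pi(y)-G(y)-Z_n\{G(y)\}|
\]
satisfies $n\E Q_n^2\to0$.

Since $\sum_jv_j=0$, the variable $\zeta_n$ is uncorrelated with every $A^{(n)}(u)$. The weights $nv_j$ are bounded and $s\in L^2$, so the Lindeberg--Feller theorem gives the stated finite-dimensional limits of $\sqrt nZ_n$. Tightness follows from Donsker's theorem and the continuity of $\varphi$.

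\medskip\noindent\textbf{Step 7. Proof of part (iii).}
For large $n$, $T=\log\hat\tau_\gamma$ is finite by Theorem~\ref{thm:exact}. Put $\Gamma=G(T)$. We have $\Pi(y)\le\gamma$ for $y<T$ and $\Pi(y)>\gamma$ for $y>T$. Letting $y$ approach $T$ from both sides gives
\begin{equation}\label{eq:dom}
|\Gamma-\gamma|\le\sup_u|Z_n(u)|+Q_n=O_p(n^{-1/2}).
\end{equation}
On the event $|\Gamma-\gamma|<n^{-1/4}$, the same argument gives
\[
|\Gamma-\gamma+Z_n(\gamma)|\le Q_n+\sup_{|u-\gamma|\le n^{-1/4}}|Z_n(u)-Z_n(\gamma)|.
\]
The right side is $o_p(n^{-1/2})$ by part (ii), since the limit process is continuous. Hence $\sqrt n(\Gamma-\gamma)\xrightarrow{d}N(0,\sigma^2(\gamma))$.

The sequence $n\sup_u|A^{(n)}(u)|^2$ is uniformly integrable by the DKW inequality. So is $n\zeta_n^2$, because it converges in distribution and its mean converges to that of the limit. Also $nQ_n^2\to0$ in $L^1$. By Equation~\eqref{eq:dom}, $n(\Gamma-\gamma)^2$ is uniformly integrable, and its mean therefore converges to $\sigma^2(\gamma)$.

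\section{Proof of Theorem \ref{thm:lower}}\label{proof:lower}

Every pair $(G,\beta)$ with $G$ continuous corresponds to a GP model. Put $T=\log\hat\tau$, so that $\Gamma=G(T)$, and define
\[
S_1=\sum_{j=1}^nh'(U_j),\qquad S_2=\sum_{j=1}^n(j-\bar j)s(U_j),
\]
where $h'(u)=\one\{u<\gamma\}-\gamma$. Both sums have mean zero, and
\[
\E S_1^2=n\gamma(1-\gamma),\qquad \E S_2^2=\frac{In(n^2-1)}{12},\qquad \E S_1S_2=0 .
\]

First keep $\beta$ fixed and replace $G$ by $G+\theta h(G)$, where $|\theta|<1$. This is a continuous distribution function, and the likelihood ratio of the record is $\prod_j\{1+\theta h'(U_j)\}$. Exactness gives
\[
\E\Bigl[\{\Gamma-\gamma+\theta h(\Gamma)\}\prod_{j=1}^n\{1+\theta h'(U_j)\}\Bigr]=0 .
\]
The left side is a polynomial in $\theta$. Its linear coefficient vanishes, so $\E\{(\Gamma-\gamma)S_1\}=-\E h(\Gamma)$.

Next replace $\beta$ by $\beta+\theta$ and $G$ by $G(\cdot+\theta\bar j)$. The record then has density
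\[
q_\theta(w)=\prod_{j=1}^ng\{w_j-\beta j-\theta(j-\bar j)\},
\]
and exactness gives $\E_\theta\{G(T+\theta\bar j)-\gamma\}=0$. Since $g'$ is integrable, $q_\theta$ is differentiable in $L^1$ at $\theta=0$, with derivative $-S_2q_0$. The function $G$ has a bounded continuous derivative. Differentiating at zero therefore gives $\E\{(\Gamma-\gamma)S_2\}=\bar j\,\E\varphi(\Gamma)$. Infinite values of $T$ are covered, because $\varphi(0)=\varphi(1)=0$.

Bessel's inequality for the orthogonal pair $S_1,S_2$ now gives
\[
\E(\Gamma-\gamma)^2\ge\frac{\{\E h(\Gamma)\}^2}{n\gamma(1-\gamma)}+\frac{12\,\bar j^{\,2}\{\E\varphi(\Gamma)\}^2}{In(n^2-1)},
\]
which is Equation~\eqref{eq:CR}. Along any subsequence on which $n\E(\Gamma-\gamma)^2$ is bounded, $\Gamma\to\gamma$ in probability. Since $h$ and $\varphi$ are bounded and continuous, and $h(\gamma)=\gamma(1-\gamma)$, the right side of Equation~\eqref{eq:CR} tends to $\sigma^2(\gamma)$ along that subsequence. This proves the last assertion.

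\section{Proof of Theorem \ref{thm:imp}}\label{proof:imp}

\emph{Part (i).} After a change of time unit, we may take $\tau=1$. Let $f(w)$ be the rejection probability at $(W_1,\ldots,W_n)=w$, minus $\alpha$. For $\mu_1,\ldots,\mu_n\in L^1(\mathbb R)$, define
\[
\mathcal M_\beta(\mu_1,\ldots,\mu_n)=\frac1{n!}\sum_\pi\int f(w)\prod_{j=1}^n\mu_{\pi(j)}(w_j-\beta j)\,dw,
\]
where the sum is over all permutations. This form is symmetric and multilinear. It is continuous in $\beta$, because $f$ is bounded and translation is continuous in $L^1$. If the errors have density $\mu$, the rejection probability is $\alpha+\mathcal M_\beta(\mu,\ldots,\mu)$. It suffices to show that $\mathcal M_\beta=0$ for every $\beta$.

Let $\kappa(\mu)=\int_0^\infty\mu-r\int_{\mathbb R}\mu$ and $\cN=\{\mu\in L^1:\kappa(\mu)=0\}$. By the hypothesis and homogeneity, $\mathcal M_\beta(\mu,\ldots,\mu)=0$ for every nonnegative $\mu\in\cN$. Apply this to $\mu=\sum_i\theta_i\mu_i$, with $\theta_i\ge0$ and nonnegative $\mu_i\in\cN$. The coefficient of $\theta_1\cdots\theta_n$ shows that $\mathcal M_\beta(\mu_1,\ldots,\mu_n)=0$.

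The nonnegative elements span $\cN$. To see this, take $\mu\in\cN$ and add to $|\mu|$ a nonnegative function supported on one of the two half-lines, chosen so that the sum $\tilde\mu$ lies in $\cN$. Then $\mu=(\mu+\tilde\mu)-\tilde\mu$. We conclude that $\mathcal M_\beta$ vanishes on $\cN^n$.

For $t>0$, let $v_t=t^{-1}\{\one_{(0,t)}-\one_{(-t,0)}\}$. Then $\kappa(v_t)=1$, so $v_t-v_1\in\cN$ and $L^1=\cN\oplus\mathbb Rv_1$. We show by induction on $q$ that, for every $\beta$, the form $\mathcal M_\beta$ vanishes when $q$ arguments equal $v_1$ and the others lie in $\cN$. The case $q=0$ has just been proved.

Assume the claim for $q-1$. Let $\mu_2,\ldots,\mu_n$ consist of $q-1$ copies of $v_1$ and $n-q$ elements of $\cN$, and put $c(\beta)=\mathcal M_\beta(v_1,\mu_2,\ldots,\mu_n)$. By the induction hypothesis,
\[
c(\beta)=\mathcal M_\beta(v_t,\mu_2,\ldots,\mu_n)\qquad\text{for every }t>0 .
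\]
Let $\chi$ be continuous with compact support. Then $\int\chi(\beta)c(\beta)\,d\beta$ is an average over permutations. Consider one permutation, which places $v_t$ in coordinate $j$ and functions $\tilde\mu_i$ in the coordinates $i\ne j$. Since $j\ge1$, we may substitute $\beta=(w_j-z)/j$. By Fubini's theorem, the corresponding term equals $\int v_t(z)\Phi(z)\,dz$, where
\[
\Phi(z)=\frac1j\int f(w)\,\chi\Bigl(\frac{w_j-z}{j}\Bigr)\prod_{i\ne j}\tilde\mu_i\Bigl(w_i-\frac{i(w_j-z)}{j}\Bigr)\,dw .
\]
Here the bounded function $f$ is integrated against a fixed element of $L^1(\mathbb R^n)$, translated by $z$ in coordinate $j$. Hence $\Phi$ is continuous, and $\int v_t\Phi\to0$ as $t\to0$. It follows that $\int\chi c=0$ for every $\chi$. Since $c$ is continuous, $c\equiv0$. This completes the induction, and multilinearity gives $\mathcal M_\beta=0$.

\emph{Part (ii).} For each $r\in(0,1)$, the test that rejects when $\hat R>r$ satisfies the hypothesis of part (i). Thus $\Pr(\hat R>r)=\alpha$ for every $r\in(0,1)$ and every model. Letting $r\downarrow0$ and $r\uparrow1$ gives $\Pr(\hat R>0)=\Pr(\hat R=1)=\alpha$.

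\end{document}
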